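\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Proj}{Proj}

\title{The Threshold for Exact Recovery of a Heterogeneous Hypergraph from its Graph Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a random hypergraph with hyperedges of several degrees can be recovered exactly from its projected graph. The degrees form an arbitrary finite set, each degree has its own density exponent, and hyperedges of degree $2$ play the role of noise. The answer is an explicit region given by four families of inequalities. Inside it, a polynomial-time algorithm finds all hyperedges of degree at least $3$ with high probability. If any inequality is strictly reversed, every estimator fails with high probability. This solves a problem of Morgan and Guo, which was open even for a uniform hypergraph with added noise edges. The main step is a deterministic theorem: in this region, a locally sparse hypergraph is determined by its projection, up to hyperedges of degree $2$.
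\end{abstract}

\section{Introduction}

When group interactions are stored as a graph, each group becomes a clique. Several practical methods try to undo this operation \cite{YPP21,WK24}. Exact recovery is the strongest guarantee one can ask of them, since it means that any analysis of the groups can be carried out from the graph alone.

For a random $d$-uniform hypergraph with hyperedge probability $n^{1-d+\delta}$, the exact recovery threshold is
\begin{equation}\label{eqn:uniform}
\delta=\min\left\{\frac{d-1}{d+1},\ \frac{2d-4}{2d-1}\right\}.
\end{equation}
This was proved for $d=3$ by Bresler, Guo and Polyanskiy \cite{BGP24}, and for all $d$ by Bresler, Guo, Polyanskiy and Yao \cite{BGPY25}. The latter paper asks what happens with mixed degrees or with noise. G\"obel, Ruff and Schiller \cite{GRS25} study a different regime, in which the groups have polynomial size.

For bounded degrees, the progress on these two questions concerns recovery with errors. Gong, Li and Xu \cite{GLX25} found the thresholds for partial and almost exact recovery from a noisy projection. Morgan and Guo \cite{MG26} studied the following model.

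\begin{definition}[Heterogeneous Random Hypergraph]\label{def:model}
Fix a finite set $D\subset\{2,3,\dots\}$ with $D_+\triangleq D\setminus\{2\}\ne\emptyset$, and fix $\delta_d\in(0,1)$ for $d\in D$. For each $d\in D$, the hypergraph $\rH$ contains each $d$-subset of $[n]$ with probability $p_d=n^{1-d+\delta_d+o(1)}$, all choices being independent. We observe the graph $\psi=\Proj(\rH)$, whose edges are the pairs contained in some hyperedge.
\end{definition}

With $\delta^*=\max_d\delta_d$, they showed that maximal cliques recover the hyperedges of degree $d\ge3$ with a vanishing fraction of errors if
\begin{equation}\label{eqn:MG}
\delta^*<\frac{d-2}{d}+\frac{2\delta_d}{d(d-1)}.
\end{equation}
They posed exact recovery as an open problem, noting that it is unresolved already for $D=\{2,d\}$.

We solve this problem for every $D$. A hyperedge of degree $2$ inside a larger hyperedge has no effect on $\psi$, so the target is the set $\rH_+$ of hyperedges of degree at least $3$. An estimator $\widehat\rH=\widehat\rH(\psi)$ achieves \emph{exact recovery} if
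\[
\P\big(\widehat\rH=\rH_+\big)=1-o(1).
\]

\subsection{Results}

Set
\[
a_d=1-\delta_d,\qquad w_d=d-2+a_d,\qquad a=\min_{d\in D}a_d,\qquad
b=\begin{cases}a_2,&2\in D,\\ \infty,&2\notin D,\end{cases}\qquad \theta=\min\{2a,b\}.
\]
Thus $p_d=n^{-w_d+o(1)}$, and $\psi$ has edge density $n^{-a+o(1)}$. The recovery region is given by the following conditions, in which $m=\binom d2-\binom t2$, $j$ is an integer, and $0\cdot\infty=0$:
\begin{align}
a_d&>\tfrac{2}{d+1} &&\text{for all } d\in D_+, \tag{C1}\label{C1}\\
(d-1)\theta&>3-a_d &&\text{for all } d\in D_+, \tag{C2}\label{C2}\\
\max\{w_d,\,w_t+jb\}+(m-j)a&>d &&\text{for all } t<d \text{ in } D \text{ and } 0\le j\le m, \tag{C3}\label{C3}\\
2a_3+a&>2 &&\text{if } 3,4\in D. \tag{C4}\label{C4}
\end{align}
Our algorithm uses only one property of $\rH$.

\begin{definition}[Sparse Hypergraph]\label{def:sparse}
For a hyperedge $R$ and a finite vertex set $U$, let $c_R(U)=|R\cap U|-2+a_{|R|}$ if $|R\cap U|\ge2$, and let $c_R(U)=0$ otherwise. For a hypergraph $K$ with degrees in $D$, let
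\[
x_K(U)=|U|-\sum_{R\in K}c_R(U).
\]
We call $K$ \emph{$L$-sparse} if $x_K(U)\ge0$ whenever $|U|\le L$, and \emph{sparse} if this holds for all finite $U$.
\end{definition}

Write $K|_W$ for the set of hyperedges of $K$ with at least two vertices in $W$. An \emph{explanation} of $W\subset[n]$ is an $L$-sparse hypergraph $J=J|_W$ whose hyperedges are cliques of $\psi$ and cover all edges of $\psi$ inside $W$. We apply the standard local consistency procedure for constraint satisfaction (see \cite{KV00}) to these explanations.

\begin{algorithm}[H]
\caption{Local Consistency Estimation, with parameter $L$}\label{alg:main}
\begin{algorithmic}
\State List all pairs $(W,J)$ such that $|W|\le L$ and $J$ is an explanation of $W$.
\State While possible, delete a pair $(W,J)$ with $|W|<L$ for which there is a vertex $v\notin W$ such that no listed pair $(W\cup\{v\},J')$ has $J'|_W=J$.
\State Output every set $S$ with $|S|\ge3$ such that $S\in J$ for some remaining pair $(S,J)$.
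\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider the model of Definition~\ref{def:model}.
\begin{enumerate}
\item If \eqref{C1}--\eqref{C4} hold, there is a constant $L$, depending only on $D$ and the exponents, for which Algorithm~\ref{alg:main} runs in polynomial time and achieves exact recovery.
\item If any one of the inequalities in \eqref{C1}--\eqref{C4} is strictly reversed, every estimator satisfies $\P(\widehat\rH=\rH_+)=o(1)$.
\end{enumerate}
\end{theorem}

Only the cases of equality are left undecided. Each condition excludes one source of ambiguity. Without \eqref{C1}, there are too few graphs to encode the hyperedges of degree $d$. Without \eqref{C2}, some hyperedge can exchange one of its vertices for another. Without \eqref{C3}, some hyperedge can be replaced by a smaller one together with $j$ noise edges. Without \eqref{C4}, two triangles can pass for one hyperedge of degree $4$. Part 1 says that nothing else can go wrong.

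The region takes a simpler form in the two settings of most interest. In both corollaries, recovery is possible if all the inequalities hold and impossible if one is strictly reversed.

\begin{corollary}[No Noise]\label{cor:noiseless}
If $2\notin D$, the conditions for exact recovery are
\[
\delta_d<\frac{d-1}{d+1}\quad\text{and}\quad \delta^*<\frac{2d-4-\delta_d}{2d-2}\quad\text{for } d\in D,
\qquad
\delta^*<\frac{d-2-\delta_d}{d-1}\quad\text{if } d-1,d\in D,
\]
together with $2\delta_3+\delta^*<1$ if $3,4\in D$.
\end{corollary}

\begin{corollary}[One Degree with Noise]\label{cor:noisy}
If $D=\{2,d\}$, the conditions for exact recovery are
\[
\delta_d<\min\left\{\frac{d-1}{d+1},\frac{2d-4}{2d-1}\right\},\qquad \delta_2<\frac{d-3-\delta_d}{d-1},
\]
together with $\delta_2+\delta_4<2/3$ if $d=4$. In particular, exact recovery is never possible for $D=\{2,3\}$.
\end{corollary}

For $D=\{d\}$ we obtain a new proof of \eqref{eqn:uniform}, without the computer-assisted enumeration used in \cite{BGP24}. Different degrees interact even when their exponents agree: the threshold for $D=\{3,4\}$ and $\delta_3=\delta_4$ is $1/3$, whereas the two uniform thresholds are $2/5$ and $4/7$.

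Exact recovery can also be possible where \eqref{eqn:MG} fails. An example is $D=\{4,6\}$, $\delta_4=0.1$, $\delta_6=0.63$. Here the expected number of $4$-cliques formed by six different hyperedges is $n^{1.78+o(1)}$. This exceeds both the $n^{1.1+o(1)}$ true hyperedges of degree $4$ and the $n^{1.63+o(1)}$ edges of $\psi$. The decomposition into bounded clusters of cliques that drives \cite{BGP24,BGPY25} is therefore unavailable. We replace it with the following statement, which involves no randomness.

\begin{theorem}[Uniqueness]\label{thm:unique}
Assume \eqref{C1}--\eqref{C4}. If $K$ and $K'$ are finite or countable sparse hypergraphs with $\Proj(K)=\Proj(K')$, then they have the same hyperedges of degree at least $3$.
\end{theorem}

\section{Notation}

The degree of a hyperedge is its number of vertices. We identify a hypergraph with its set of hyperedges, and all degrees lie in $D$. We abbreviate $a_R=a_{|R|}$, $w_R=w_{|R|}$ and $d_{\max}=\max D$. A \emph{triangle} is a hyperedge of degree $3$. Two hyperedges \emph{share a pair} if they have at least two common vertices. Finally, $y_+=\max\{y,0\}$ for real $y$.

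\section{Preliminaries}

We use three elementary lemmas, proved in the appendix. The quantity $x_K(U)$ is the exponent of an expected subgraph count, of the kind used by Shelah and Spencer \cite{SS88}.

\begin{lemma}\label{lem:whp}
For each fixed $L$, the hypergraph $\rH$ is $L$-sparse with probability $1-o(1)$.
\end{lemma}

\begin{lemma}[Overlaps]\label{lem:overlap}
Distinct hyperedges of a sparse hypergraph have at most three common vertices. If $a>1/2$, they have at most two, and each hyperedge shares a pair with at most two others. If \eqref{C2} holds and $3\in D$, then $a>1/2$ and $2\notin D$.
\end{lemma}

The next inequality is a case of \cite[Lemma 6.1]{MG26}, which extends a lemma of \cite{BGP24}. We include a short proof.

\begin{lemma}[Clique Covers]\label{lem:cover}
Let $|S|=d\ge3$ and $2/d\le\lambda\le1$. Let $I,u_1,\dots,u_k$ be proper subsets of $S$, each of size at least $2$, that together cover all pairs of $S$. Then
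\[
\sum_{i=1}^k\big(|u_i|-2+\lambda\big)\ \ge\ d-|I|-1+(d-1)\lambda .
\]
\end{lemma}

\section{Outline}

Section~\ref{sec:pairs} attaches a potential $X_\lambda$ to two sparse hypergraphs with the same projection. It equals $x_K+x_{K'}$ minus a surcharge on certain hyperedges that lie in only one of them. In Section~\ref{sec:X} we show that $X_\lambda$ is nonnegative despite the surcharge, and then evaluate it on two overlapping hyperedges. This reduces discrepancies of any size to a few local cases. Section~\ref{sec:achieve} rules those out and analyzes the algorithm. Section~\ref{sec:converse} proves the converse.

\section{Two Sparse Hypergraphs with the Same Projection}\label{sec:pairs}

Assume \eqref{C1}--\eqref{C4} until the end of Section~\ref{sec:achieve}. Let $K,K'$ be as in Theorem~\ref{thm:unique}, and call them the two \emph{sides}. A hyperedge in $K\cap K'$ is \emph{common}. A hyperedge in $K\triangle K'$ is
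\begin{itemize}
\item \emph{noise} if it has degree $2$;
\item \emph{nested} if it has degree at least $3$ and is properly contained in a member of $K\cup K'$;
\item \emph{maximal} otherwise.
\end{itemize}
Let $\cM$ be the set of maximal hyperedges.

\begin{lemma}[Hosts]\label{lem:host}
Each nested hyperedge is properly contained in exactly one hyperedge, called its \emph{host}. The host is maximal and lies on the other side. No hyperedge is the host of two nested hyperedges.
\end{lemma}

The proof is in the appendix. By this lemma, Theorem~\ref{thm:unique} is the assertion that $\cM=\emptyset$.

Call $\lambda$ \emph{admissible} if $0<\lambda\le1$ and $\lambda<\theta$. For such $\lambda$ we have $a>\lambda/2$. Define the surcharge $\pi_R=(\lambda-a_R)_+$ for $R\in\cM$, and $\pi_R=0$ for other $R$. Then
\begin{equation}\label{eqn:eta}
\pi_R\le\lambda/2-\eta,\qquad\text{where }\eta\triangleq\min\{\lambda/2,\ a-\lambda/2\}>0 .
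\end{equation}
We say that $R\in\cM$ is \emph{open} at a finite set $U$ if $2\le|R\cap U|<|R|$. Put
\[
\phi_R(U)=\begin{cases}2c_R(U),&R\text{ is common},\\ c_R(U)+\pi_R,&R\text{ is open at }U,\\ c_R(U),&\text{otherwise},\end{cases}
\qquad
X_\lambda(U)=2|U|-\sum_{R\in K\cup K'}\phi_R(U).
\]
By sparsity the sum has finitely many nonzero terms, and
\begin{equation}\label{eqn:closed}
X_\lambda(U)=x_K(U)+x_{K'}(U)\ge0\qquad\text{if no $R$ with $\pi_R>0$ is open at $U$.}
\end{equation}

\begin{lemma}\label{lem:price}
Let $\lambda$ be admissible, $S\in\cM$ and $S\subset U$. If $R\in K\cup K'$ is different from $S$, is not nested, and shares a pair with $S$, then $\phi_R(U)\ge|R\cap S|-2+\lambda$.
\end{lemma}
\begin{proof}
For common $R$ use $2a>\lambda$, for noise use $b>\lambda$, and for open $R$ use $a_R+\pi_R\ge\lambda$. In the remaining case $R\in\cM$ and $R\subset U$. Since $R\not\subset S$, we get $\phi_R(U)\ge|R|-2\ge|R\cap S|-1$.
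\end{proof}

\section{Combinatorial Properties of $X_\lambda(U)$}\label{sec:X}

We first show that absorbing a suitable open hyperedge lowers the potential. The idea that every growth step of a cluster costs a fixed amount of exponent comes from \cite{BGP24}.

\begin{lemma}[Growth]\label{lem:growth}
For each admissible $\lambda$ there is $\varepsilon>0$ with the following property. Let $S\in\cM$ be open at $U$, with $\lambda>2/(|S|+1)$. Suppose that $|S\setminus U|\le|R\setminus U|$ for every $R$ that is open at $U$ and has $\pi_R>0$. Then
\[
X_\lambda(U\cup S)\le X_\lambda(U)-\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the minimum of $\eta$ and the positive numbers among $\lambda-2/(d+1)$, $d\in D_+$. Write $d=|S|$, $s=|S\cap U|$, $N=S\setminus U$, $r=|N|$, $U'=U\cup S$ and $\Delta_R=\phi_R(U')-\phi_R(U)\ge0$. Since $\Delta_S=r-\pi_S$, we must show that
\begin{equation}\label{eqn:goal}
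\sum_{R\ne S}\Delta_R\ge r+\pi_S+\varepsilon .
\end{equation}

Call $R\ne S$ \emph{new} if $|R\cap U|\le1$. Call it \emph{closing} if it is open at $U$, is contained in $U'$, and has $\pi_R>0$. Otherwise call it \emph{old}. An old $R$ has $\Delta_R\ge|R\cap N|$. By the hypothesis on $S$, a closing $R$ has $R\setminus U=N$, so $\Delta_R=r-\pi_R\ge1/2$.

For each pair of $S$ that meets $N$, choose a hyperedge on the side opposite to $S$ that contains it. If this hyperedge is nested and its host is not $S$, take the host instead. Let $\cR$ be the resulting set. No member of $\cR$ contains $S$, and a nested member must have host $S$.

Put $\rho=\lambda$ if $d=3$ and $\rho=\min\{\lambda,2/d\}$ if $d\ge4$, so that $\rho>2/(d+1)$. If $R\in\cR$ is new and $q=|R\cap S|$, then $2\le q\le d-1$ and
\begin{equation}\label{eqn:new}
\Delta_R\ge q-2+\rho\ge\rho\binom q2,\qquad \Delta_R\ge\frac{\lambda q}{2}.
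\end{equation}
Indeed, if $R$ is not nested, Lemma~\ref{lem:price} gives $\Delta_R\ge q-2+\lambda$. If $R$ is nested, then $q=|R|\ge3$ and $\Delta_R=q-2+a_q$, where $a_q>\lambda/2$, and $a_q>2/(q+1)\ge\rho$ by \eqref{C1}. The inequality $q-2+\rho\ge\rho\binom q2$ is an equality for $q=2$ and follows from $\rho\le2/(q+1)$ for $q\ge3$.

\emph{Case 1: all members of $\cR$ are new.} They cover $P=r(d+s-1)/2\ge r(d+1)/2$ pairs, so the left side of \eqref{eqn:goal} is at least $\rho P$. If $\rho=\lambda$, then
\[
\rho P-r\ge\Big(\lambda-\frac2{d+1}\Big)P\ge2\Big(\lambda-\frac2{d+1}\Big)\ge\pi_S+\varepsilon,
\]
using \eqref{C1} in the last step. Otherwise $d\ge4$ and $\rho=2/d$, so
\[
\rho P-r=\frac{r(s-1)}d\ge\frac{d-2}{d}\ge\frac12\ge\pi_S+\eta .
\]

\emph{Case 2: some member of $\cR$ is old and none is closing.} For $R\in\cR$, divide $\Delta_R$ equally among the vertices of $R\cap N$. By \eqref{eqn:new}, a new member gives $v\in R\cap N$ at least $\rho/2$ for each other vertex of $R\cap N$, plus $\rho$ if it has a vertex in $S\cap U$. So a vertex of $N$ that lies in no old member receives at least
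\[
\rho\Big(s+\frac{r-1}2\Big)\ge\rho\,\frac{d+1}2\ge1 .
\]
A vertex of $N$ that lies in an old member receives at least $1$ from it. That vertex also lies in a second member, since no member contains $S$, and from this one it receives at least $\lambda/2$. There is at least one such vertex. The total is therefore at least $r+\lambda/2\ge r+\pi_S+\eta$.

\emph{Case 3: some $R_1\in\cR$ is closing.} By \eqref{eqn:eta}, it suffices to show that the hyperedges other than $S$ and $R_1$ contribute at least $\lambda$. Choose $v\in N$ and $z\in S\setminus R_1$, and let $R_2\in\cR$ contain $\{v,z\}$. If $R_2$ is new or old, then $\Delta_{R_2}\ge\lambda$ and we are done.

Suppose that $R_2$ is closing, so $\Delta_{R_2}\ge1/2$. Then $S,R_1,R_2$ are three maximal hyperedges that contain $v$ and lie in $U'$. One side contains at most one of them. Any of the three that lies on the other side has, by maximality, a pair $\{v,y\}$ outside that one. This pair must be covered on both sides, so it lies in a fourth hyperedge $R_3$. Whether $R_3$ is new, old or closing, $\Delta_{R_3}\ge\min\{a,1/2\}\ge\lambda/2$. Hence $\Delta_{R_2}+\Delta_{R_3}\ge\lambda$.
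\end{proof}

Call a finite set \emph{$d$-closed} if no member of $\cM$ of degree at least $d$ is open at it.

\begin{lemma}[Nonnegativity]\label{lem:nonneg}
Every finite set $U$ lies in a finite $3$-closed set. Moreover, $X_\lambda(U)\ge0$ for every admissible $\lambda$.
\end{lemma}
\begin{proof}
We show by downward induction on $d\ge3$ that every finite set lies in a finite $d$-closed set. This is trivial for $d>d_{\max}$, and the inductive step is trivial if $d\notin D$. For $d\in D_+$, conditions \eqref{C1} and \eqref{C2} let us choose an admissible $\lambda>2/(d+1)$ with $\lambda\le a_t$ for all $t\in D_+$ with $t\le d$. Then $\pi_R>0$ only if $|R|>d$.

Enlarge $U$ by the following rule. If a member of $\cM$ of degree greater than $d$ is open, add such a member with the fewest vertices outside the current set. Otherwise add an open member of degree $d$, and stop if there is none. By Lemma~\ref{lem:growth}, every step lowers $X_\lambda$ by at least $\varepsilon$. A run of steps of the first kind is finite, because it stays inside any $(d+1)$-closed superset of its starting set. Before each step of the second kind, $X_\lambda\ge0$ by \eqref{eqn:closed}. So the process stops, and its final set is $d$-closed.

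Now let $\lambda$ be any admissible value. While some $R$ with $\pi_R>0$ is open, add one with the fewest vertices outside the current set. Such an $R$ has $\lambda>a_R>2/(|R|+1)$, so Lemma~\ref{lem:growth} applies and $X_\lambda$ decreases. The process stays inside a finite $3$-closed set, so it stops. Its final set satisfies \eqref{eqn:closed}, and hence $X_\lambda(U)\ge0$.
\end{proof}

We may now take $\lambda$ as large as we like within the admissible range and test a single small set.

\begin{lemma}[Two Hyperedges]\label{lem:two}
If $S\in\cM\cap K$ and $S'\in\cM\cap K'$ share a pair, then both are triangles.
\end{lemma}
\begin{proof}
If $3\notin D$, use \eqref{C2} to choose an admissible $\lambda$ with $(d-1)\lambda>3-a_d$ for all $d\in D_+$. If $3\in D$, take $\lambda=1$, which is admissible by Lemma~\ref{lem:overlap}. In both cases $\lambda\ge2/d$ for all $d\in D_+$.

Let $I=S\cap S'$ and $U=S\cup S'$. Let $\cR$ consist of the hyperedges of $K'$ containing a pair of $S$ that is not inside $I$. Define $\cR'\subset K$ in the same way for $S'$. Neither family contains $S$ or $S'$. Put $\tau_S=(\lambda-a_T)_+$ if $S$ is the host of $T$, and $\tau_S=0$ if $S$ is not a host, and define $\tau_{S'}$ likewise. We claim that
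\begin{equation}\label{eqn:pay}
\sum_{R\ne S,S'}\phi_R(U)\ \ge\ \sum_{R\in\cR}\big(|R\cap S|-2+\lambda\big)+\sum_{R\in\cR'}\big(|R\cap S'|-2+\lambda\big)-\tau_S-\tau_{S'} .
\end{equation}
We check that each term on the right is paid for.
\begin{itemize}
\item A hyperedge that is not nested and lies in just one family pays for its term by Lemma~\ref{lem:price}.
\item A hyperedge $R$ in both families is common and meets both $S\setminus I$ and $S'\setminus I$. Thus $\phi_R(U)\ge2(|R\cap U|-2)\ge(|R\cap S|-1)+(|R\cap S'|-1)$, which pays for both terms.
\item A nested $T\in\cR$ with host $S$ falls short by at most $\tau_S$.
\item A nested $T\in\cR$ with host $R\ne S$ falls short by at most $\lambda/2$, and $R$ pays the difference. If $R\notin\cR'$, it has $\phi_R(U)\ge a>\lambda/2$ to spare. If $R\in\cR'$, note that it meets $S\setminus I$. Then $\phi_R(U)\ge|R\cap S'|-1+a$, which exceeds its own term by at least $\lambda/2$.
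\end{itemize}
Nested members of $\cR'$ are treated symmetrically. No host pays twice, by Lemma~\ref{lem:host}. This proves \eqref{eqn:pay}.

Apply Lemma~\ref{lem:cover} to both sums, and note that
\[
2|U|-w_S-w_{S'}=\big(|S|-|I|+2-a_S\big)+\big(|S'|-|I|+2-a_{S'}\big).
\]
Together with Lemma~\ref{lem:nonneg}, this gives
\[
0\le X_\lambda(U)\le h(S)+h(S'),\qquad h(S)\triangleq3-a_S-(|S|-1)\lambda+\tau_S .
\]

Suppose that $3\notin D$. If $\tau_S=0$, then $h(S)<0$ by the choice of $\lambda$. If $\tau_S>0$, then $h(S)=3-a_S-a_T-(|S|-2)\lambda<0$, because $(|S|-2)\lambda\ge(|T|-1)\lambda>3-a_T$. The same holds for $S'$, a contradiction.

Suppose that $3\in D$. A triangle has $h=1-a_3$. A hyperedge of degree $4$ has $h\le1-a_4-a_3<a_3-1$ by \eqref{C4}. A hyperedge of larger degree has $h\le-2a<a_3-1$. So $h(S)+h(S')\ge0$ only if both are triangles.
\end{proof}

\section{Proof of the Achievability Result, Theorem~\ref{thm:main}(1)}\label{sec:achieve}

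Condition \eqref{C3} shows that Lemma~\ref{lem:two} applies to every maximal hyperedge.

\begin{lemma}\label{lem:one}
Every $S\in\cM$ shares a pair with a member of $\cM$ on the other side.
\end{lemma}
\begin{proof}
Suppose that $S\in\cM\cap K$ does not, and let $d=|S|$. Let $\cC$ consist of the hyperedges of $K'$ that share a pair with $S$ and are either common or nested with a host other than $S$. Each $R\in\cC$ lies in a member of $K\setminus\{S\}$, namely itself or its host, and these members are distinct by Lemma~\ref{lem:host}. By Lemma~\ref{lem:overlap}, either $|R\cap S|=2$, or $|R\cap S|=3$ and $a\le1/2$. In both cases $|R\cap S|-2+a\ge a\binom{|R\cap S|}2$. So each pair of $S$ covered by $\cC$ accounts for a cost of at least $a$ in both $x_K(S)$ and $x_{K'}(S)$.

If $\cC$ covers all pairs of $S$, then $x_K(S)\ge0$ gives $\binom d2a\le2-a_d$. This is impossible, since \eqref{C2} gives $\binom d2a>\frac d4(3-a_d)>2-a_d$. Hence $S$ is a host or contains a noise hyperedge of $K'$. Let $T$ be the hyperedge nested in $S$ if there is one, and otherwise such a noise hyperedge.

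Let $t=|T|$ and $m=\binom d2-\binom t2$. Of the $m$ pairs of $S$ not inside $T$, suppose that $j$ are not covered by $\cC$. These $j$ pairs are noise hyperedges of $K'$. The inequalities $x_K(S)\ge0$ and $x_{K'}(S)\ge0$ give
\[
w_d+(m-j)a\le d,\qquad w_t+jb+(m-j)a\le d,
\]
contradicting \eqref{C3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose that $\cM\ne\emptyset$. By Lemmas~\ref{lem:two} and~\ref{lem:one}, $\cM$ consists of triangles. Hence $a>1/2$, $2\notin D$, nothing is nested, and $K\triangle K'=\cM$. Take a finite $3$-closed set containing a member of $\cM$. Let $F$ be the set of members of $\cM$ inside it, and let $V$ be their union.

A pair is \emph{exposed} if it lies in triangles of $F$ from exactly one side. Since the set is $3$-closed, every exposed pair lies in a common hyperedge. A \emph{tip} is a vertex in exactly one triangle of $F$. By Lemma~\ref{lem:one}, each triangle has at most one tip. The two pairs of a triangle at its tip are exposed, and we call them \emph{tip pairs}.

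Give weight $1+a_3$ to each triangle of $F$, weight $2a$ to each tip pair, and weight $1$ to every other exposed pair. We bound the total weight in two ways.

\emph{The total weight is at most $2|V|$.} Since $x_K(V)+x_{K'}(V)\ge0$, it suffices to show that the graph $G_R$ of exposed pairs in a common hyperedge $R$ has weight at most $2c_R(V)$. By Lemma~\ref{lem:overlap}, $G_R$ has $e\le4$ edges, at most two from each side. A tip meets at most one of them, so no tip pair lies on a cycle of $G_R$.
\begin{itemize}
\item If $G_R$ is a forest with $e\ge1$, then $2c_R(V)\ge2(e-1+a)\ge2ae$.
\item If $G_R$ is a $3$-cycle, then $2c_R(V)\ge2+2a\ge3$.
\item If $e=4$ and $G_R$ has a cycle, then $2c_R(V)\ge4+2a\ge3+2a$.
\end{itemize}
In each case the last expression bounds the weight of $G_R$.

\emph{The total weight exceeds $2|V|$.} A triangle with a tip, together with its two tip pairs, has weight $1+a_3+4a>4$ by \eqref{C2}. Give half of this to the tip and a quarter to each other vertex of the triangle. Divide the weight of every other triangle and exposed pair equally among its vertices. Each tip receives more than $2$. Any other vertex $v$ lies in $k_v\ge2$ triangles of $F$ and in $e_v$ exposed pairs, and it receives more than $(k_v+e_v)/2$.

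It remains to see that $k_v+e_v\ge4$. If $k_v=2$, each of the two triangles has a pair at $v$ outside the other, so $e_v\ge2$. If $k_v=3$, the triangles on one side cover at least three pairs at $v$ and those on the other side cover at most two, so $e_v\ge1$. Thus every vertex receives more than $2$, and the two bounds contradict each other.
\end{proof}

We allowed infinite hypergraphs so that compactness gives a local form of the theorem. For any two hypergraphs $K,K'$, let $\Gamma(U)$ be the union of $U$ and all members of $K|_U\cup K'|_U$. If both are $|U|$-sparse, each of $K|_U$ and $K'|_U$ has at most $|U|/a$ members. Then $|\Gamma(U)|\le\beta|U|$ with $\beta=1+2d_{\max}/a$. Put $L_\ell=\lceil d_{\max}\beta^\ell\rceil$.

\begin{lemma}[Local Uniqueness]\label{lem:local}
There is an integer $\ell$ with the following property. If $K,K'$ are $L_\ell$-sparse, $S\in K'$ has degree at least $3$, and the two projections agree on all pairs inside $\Gamma^\ell(S)$, then $S\in K$.
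\end{lemma}
\begin{proof}
Suppose that there is a counterexample for every $\ell$. For $i\le\ell$, its \emph{$i$th view} is the isomorphism type of $(S,K|_{\Gamma^i(S)},K'|_{\Gamma^i(S)})$. For each $i$ there are finitely many $i$th views, and an $(i+1)$st view determines the $i$th. K\H{o}nig's lemma gives an infinite sequence of views, each extending the last.

The union of this sequence is a pair of finite or countable hypergraphs, exactly one of which contains $S$. Every finite vertex set lies in some $\Gamma^i(S)$, and all hyperedges with two vertices in it appear in the $i$th view. So both hypergraphs are sparse and their projections agree. This contradicts Theorem~\ref{thm:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Take $\ell$ from Lemma~\ref{lem:local} and set $L=L_\ell$. An explanation of a set of size at most $L$ has at most $L/a$ hyperedges. The initial list therefore has polynomial size, and the algorithm runs in polynomial time. By Lemma~\ref{lem:whp}, we may assume that $\rH$ is $L$-sparse.

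None of the pairs $(W,\rH|_W)$ is ever deleted, since each has its required extensions among these same pairs. So every member of $\rH_+$ is output.

Conversely, suppose that $S$ is output, and let $(W_0,J_0)$ be a remaining pair with $W_0=S\in J_0$. Given a remaining pair $(W_i,J_i)$ with $i<\ell$, let $W_{i+1}$ be the union of $W_i$ and all members of $J_i\cup\rH|_{W_i}$. Then $|W_{i+1}|\le d_{\max}\beta^{i+1}\le L$. Adding one vertex at a time, we find a remaining pair $(W_{i+1},J_{i+1})$ with $J_{i+1}|_{W_i}=J_i$. For $K=\rH$ and $K'=J_\ell$ we have $\Gamma^\ell(S)=W_\ell$, and both projections agree with $\psi$ on this set. Lemma~\ref{lem:local} gives $S\in\rH$.
\end{proof}

\begin{remark}
The algorithm is correct for every $L$-sparse hypergraph. It therefore still succeeds if an adversary deletes hyperedges of $\rH$ before the projection is taken. In particular, it applies to inhomogeneous models in which the probabilities $p_d$ are only upper bounds.
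\end{remark}

\section{Proof of the Converse Result, Theorem~\ref{thm:main}(2)}\label{sec:converse}

It suffices to consider deterministic estimators. The next lemma turns a local ambiguity into failure with high probability.

\begin{lemma}[Switching]\label{lem:switch}
Let $A,B$ be disjoint hypergraphs on a fixed nonempty finite set $Q$, and let $E$ be a set of pairs of $Q$, none belonging to $A\cup B$. Suppose that
\begin{itemize}
\item $\Proj(A)\cup E=\Proj(B)\cup E$;
\item the members of $A\cup B$ of degree at least $3$ have union $Q$;
\item for $F\in\{A,B\}$ and every $I\subset Q$ with $|I|\ge2$,
\[
f_F(I)\triangleq|I|-\sum_{R\in F,\,R\subset I}w_R-a\,\big|\{e\in E:e\subset I\}\big|>0 .
\]
\end{itemize}
Then every estimator has $\P(\widehat\rH=\rH_+)=o(1)$.
\end{lemma}
\begin{proof}
For each $n$, exchange $A$ and $B$ if necessary so that the product of the odds $p_{|R|}/(1-p_{|R|})$ over $B$ is at least the product over $A$. Choose $d^*\in D$ with $a_{d^*}=a$. Form $J$ by adding to $A$, for each $e\in E$, a hyperedge consisting of $e$ and $d^*-2$ fresh vertices. Every nonempty $J'\subset J$, with vertex set $V(J')$, satisfies
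\[
\gamma(J')\triangleq|V(J')|-\sum_{R\in J'}w_R\ge f_A\big(V(J')\cap Q\big)>0 .
\]

Fix $k$, and take $k$ disjoint blocks of $\lfloor n/k\rfloor$ vertices. Let $Z$ count the embeddings of $J$ into $\rH$ within one block. Grouping pairs of embeddings by their common hyperedges gives
\[
\frac{\operatorname{Var}Z}{(\E Z)^2}\le\sum_{\emptyset\ne J'\subset J}n^{-\gamma(J')+o(1)}=o(1).
\]
The expected number of these embeddings for which the image of some member of $B$ is also present is $o(\E Z)$. So, with high probability, each block contains an embedding of $J$ with no member of $B$ present.

Let $\Omega$ be the set of hypergraphs $H$ that have this property and on which the estimator is correct. For $H\in\Omega$, replacing $A$ by $B$ in one block gives a hypergraph $H'$ with the same projection and at least the same probability. We obtain $k$ distinct hypergraphs in this way.

Each $H'$ arises from at most $|Q|!$ members of $\Omega$. Indeed, $H'$ determines $H_+=\widehat\rH(\Proj(H'))$, and the image of $Q$ is the union of the members of $H_+\triangle H'_+$. It follows that $k\,\P(\rH\in\Omega)\le|Q|!$. The success probability is at most $|Q|!/k+o(1)$, and $k$ is arbitrary.
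\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
\emph{Condition \eqref{C1} is reversed for $d$.} We use a counting form of the entropy comparison in \cite{BGPY25}. Condition on all hyperedges of degree other than $d$. The estimator is then a function of the projection of the set $\rH_d$ of hyperedges of degree $d$.

Let $\mu=\binom ndp_d=n^{2-a_d+o(1)}$. With high probability $|\rH_d|=(1+o(1))\mu$, and each such value of $\rH_d$ has probability at most $n^{-(w_d+o(1))\mu}$. Its projection has at most $M=(1+o(1))\binom d2\mu$ edges. There are at most $(en^2/M)^M=n^{(\binom d2a_d+o(1))\mu}$ such graphs, and each is decoded to a single hypergraph. Since $a_d<2/(d+1)$ is equivalent to $\binom d2a_d<w_d$, the success probability is $o(1)$.

In the remaining cases we apply Lemma~\ref{lem:switch}. Its first two hypotheses will be evident.

\emph{Condition \eqref{C2} is reversed for $d$.} Let $Q=Y\cup\{u,v\}$ with $|Y|=d-1$ and $u,v\notin Y$. Let $E_u$ and $E_v$ be the sets of pairs joining $u$ and $v$, respectively, to $Y$. Both constructions below are symmetric, so we only check $f_A$.

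If $\theta=b$, take $A=\{Y\cup\{u\}\}\cup E_v$, $B=\{Y\cup\{v\}\}\cup E_u$ and $E=\emptyset$. Then $f_A(Q)=3-a_d-(d-1)b>0$ and $f_A(Y\cup\{u\})=2-a_d>0$. Every other $I$ contains only part of a star, so $f_A(I)\ge|I|-(|I|-1)b>0$.

If $\theta=2a$, take $A=\{Y\cup\{u\}\}$, $B=\{Y\cup\{v\}\}$ and $E=E_u\cup E_v$. For $D=\{d\}$ this is the ambiguous graph of \cite{BGP24}. Here $f_A(Q)=3-a_d-2(d-1)a>0$, and $f_A(Y\cup\{u\})=2-a_d-(d-1)a>(1-a_d)/2>0$. Any other $I$ has $f_A(I)\ge2-a>0$ if $|I|=2$, and $f_A(I)\ge3-2(d-1)a>0$ if $|I|\ge3$.

\emph{Condition \eqref{C3} is reversed for $t,d,j$.} By the previous case, we may assume that all inequalities in \eqref{C2} hold with $\ge$. Let $T\subset Q$ with $|T|=t$ and $|Q|=d$. Take $A=\{Q\}$. Let $B$ consist of $T$ and any $j$ of the $m$ pairs of $Q$ not inside $T$, and let $E$ consist of the other $m-j$ pairs. The reversed inequality says that $f_A(Q)>0$ and $f_B(Q)>0$. In particular,
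\[
a|E|<2-a_d .
\]
Let $I$ be a proper subset of $Q$ with $|I|\ge2$. Then $f_A(I)\ge2-a|E|>0$. If $j=0$, then $f_B(T)=2-a_t>0$, and $f_B(I)\ge2-a|E|>0$ for $I\ne T$.

Suppose that $j\ge1$. Then $2\in D$, so $2/d\le\theta<1$. Apply Lemma~\ref{lem:cover}, with $\lambda=\theta$, to the members of $B\cup E$ not contained in $I$. Compared with the cost $|u|-2+\theta$ in that lemma, the weight of a member in $f_B$ is smaller by at most $a$ for a pair in $E$, by at most $\tau=(\theta-a_t)_+$ for $T$, and not at all for the other members. Hence
\[
f_B(I)-f_B(Q)\ge(d-1)\theta-1-\tau-a|E|>(d-1)\theta-\tau-(3-a_d).
\]
The right side is nonnegative if $\tau=0$. If $\tau>0$, then $t\ge3$ and $(d-1)\theta-\tau\ge(t-1)\theta+a_t\ge3$. In both cases $f_B(I)>0$.

\emph{Condition \eqref{C4} is reversed.} Take $Q=[4]$, $A=\{\{1,2,3\},\{1,2,4\}\}$, $B=\{Q\}$ and $E=\{\{3,4\}\}$. Then $f_A(Q)=2-2a_3-a>0$ and $f_B(Q)=2-a_4-a>0$. A proper subset of $Q$ contains at most one member of $A\cup B\cup E$, so both functions are positive on it.
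\end{proof}

\section{Conclusion}

Exact recovery of a heterogeneous random hypergraph is governed by one counting obstruction and three local ones, each of which changes only hyperedges within a set of at most $d_{\max}+1$ vertices. When these are absent, local sparsity identifies the hypergraph, and does so in polynomial time. In particular, exact recovery has no statistical-computational gap at the level of exponents.

Several questions remain open.
\begin{enumerate}
\item Exact recovery of a single degree. Theorem~\ref{thm:main} treats all degrees at least $3$ together. One degree may be exactly recoverable when another is not, and we do not know the threshold for this.
\item A practical algorithm. The constant $L$ comes from compactness, and Algorithm~\ref{alg:main} uses the exponents. Can the same region be reached in time $n^{O(d_{\max})}$ without knowing them?
\item Missing edges. What is the exact recovery threshold if each edge of $\psi$ is also deleted with a small probability, as in the model of \cite{GLX25}?
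\end{enumerate}

\appendix

\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:whp}}
\begin{proof}
Suppose that $x_\rH(U)<0$ with $|U|\le L$. Each nonzero cost is at least $a$, so there are distinct hyperedges $R_1,\dots,R_k$ with $k\le L/a+1$, each having a nonzero cost, such that $\sum_ic_{R_i}(U)>|U|$. There are boundedly many choices for $|U|$, $k$, the degrees $|R_i|$, and the positions of the sets $R_i\cap U$ within $U$. For each choice, the expected number of occurrences is at most
\[
n^{|U|}\prod_in^{|R_i|-|R_i\cap U|}\,p_{|R_i|}=n^{|U|-\sum_ic_{R_i}(U)+o(1)}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
For $R\in K$, the inequality $x_K(R)\ge0$ reads $\sum_{R'\ne R}c_{R'}(R)\le2-a_R$. So $|R\cap R'|\le4-2a$ for $R'\ne R$, and at most $2/a-1$ other hyperedges share a pair with $R$. This gives the first two statements. For $d=3$, condition \eqref{C2} gives $\min\{2a,b\}>1$, which implies the last.
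\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
With $u_0=I$, the claim is $\sum_{i\ge0}(|u_i|-2+\lambda)\ge d-3+d\lambda$. Both sides are affine in $\lambda$, so it suffices to check the two endpoints.

For $\lambda=2/d$, we have $q-2+\lambda\ge\lambda\binom q2$ whenever $2\le q\le d-1$. The sum is therefore at least $\lambda\binom d2=d-1$, as required.

For $\lambda=1$, let $Q\subset S$ be a minimal set contained in no $u_i$, so that $q=|Q|\ge3$. Order $S$ with $Q$ first. The sum $\sum_i(|u_i|-1)$ counts the incidences $v\in u_i$ in which $v$ is not the first vertex of $u_i$. The $q$ sets $Q\setminus\{v\}$ lie in $q$ different sets $u_i$, so the vertices of $Q$ give at least $q(q-2)\ge2q-3$ such incidences. Each later vertex gives at least two, because no single $u_i$ covers all its pairs with $Q$. The total is at least $2d-3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:host}}
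\begin{proof}
By Lemma~\ref{lem:overlap}, two distinct hyperedges on the same side cannot both contain a set whose size lies in $D_+$. So a nested $T$ is properly contained in no hyperedge on its own side and in exactly one on the other. That hyperedge is not common, and uniqueness shows that it is maximal.

Suppose that $S\in K$ hosts distinct $T_1,T_2\in K'$, with $|T_1|\ge|T_2|=t\ge3$. Let $i=|T_1\cap T_2|\le\min\{3,t-1\}$, $U=T_1\cup T_2$ and $\alpha=\min\{a,1/2\}$. All pairs between $T_1\setminus T_2$ and $T_2\setminus T_1$ are covered by $K'$. If $R\in K'$ has $p\ge1$ vertices in the first set and $q\ge1$ in the second, then $p,q\le3$ by Lemma~\ref{lem:overlap}. Hence $c_R(U)\ge p+q-2+\alpha\ge pq\alpha$. It follows that
\begin{equation}\label{eqn:twonested}
0\le x_{K'}(U)\le4-i-a_{T_1}-a_{T_2}-\alpha\,(|T_1|-i)(t-i).
\end{equation}

If $t\ge4$, then $(t-1)\alpha>1$ by \eqref{C2}. Also $(t-i)^2+2\ge(4-i)(t-1)$, since for $i=0,1,2,3$ the difference equals
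\[
(t-2)^2+2,\qquad (t-2)(t-3),\qquad (t-2)(t-4),\qquad (t-3)(t-4),
\]
respectively. So the right side of \eqref{eqn:twonested} is negative, a contradiction.

If $t=3$, then $a>1/2$, and \eqref{eqn:twonested} gives $|T_1|-i<2$. Thus $T_1,T_2$ are triangles sharing a pair. The remaining pair of $U$ costs at least $a$, so
\[
x_{K'}(U)\le2-2a_3-a<1/2 .
\]
If $|S|=4$, then \eqref{C4} gives $x_{K'}(U)<0$, a contradiction. Otherwise choose $v\in S\setminus U$. No hyperedge of $K'$ contains $U$. So the four pairs from $v$ to $U$ are covered either by four different hyperedges, or by at least two, one of which has two vertices in $U$. In both cases, adding $v$ raises the total cost by more than $3/2$. Hence $x_{K'}(U\cup\{v\})<0$, again a contradiction.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:noiseless} and~\ref{cor:noisy}}
\begin{proof}[Proof of Corollary~\ref{cor:noiseless}]
Here $\theta=2a$, and \eqref{C3} reduces to $ma>2-a_d$. If $t\le d-2$, then $m\ge2d-3$, and \eqref{C2} already gives $ma>\frac34(3-a_d)>2-a_d$. If $t=d-1$, then $m=d-1$. Substituting $a=1-\delta^*$ and $a_d=1-\delta_d$ gives the stated inequalities.
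\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Here $\theta=\min\{2a_d,b\}$, so the two displayed inequalities are equivalent to \eqref{C1} and \eqref{C2}. The second is strictly reversed if $d=3$. Assume that both hold. Condition \eqref{C3} says that
\[
g_i\triangleq\max\{w_d,ib\}+\Big(\binom d2-i\Big)a>d\qquad\text{for }1\le i\le\binom d2 .
\]
Since $b\ge a$, we have $g_i\ge\binom d2a$, which settles the case $a>2/(d-1)$. As $b>2/(d-1)$ by \eqref{C2}, we may assume that $a=a_d\le2/(d-1)$.
\begin{itemize}
\item If $d\ge6$, bounding the maximum below by the average gives
\[
g_i\ge\frac{w_d}2+\binom d2\frac\theta2>d+\frac{d-4-(d-2)a}4\ge d .
\]
\item If $d=5$, then $a>1/3$. For $i\le4$ we have $g_i\ge3+7a>5$. For $i\ge5$ we have $g_i\ge5b+5a>\frac{15}4(1+a)>5$.
\item If $d=4$, then $a>3/7$. For $i\le2$ we have $g_i\ge2+5a>4$. For $i\ge3$ we have $g_i\ge3b+3a$, which exceeds $4$ when $\delta_2+\delta_4<2/3$.
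\end{itemize}
Finally, let $d=4$ and $\delta_2+\delta_4>2/3$, that is, $3b+3a_4<4$. If \eqref{C2} is not strictly reversed, then $3b\ge3-a_4$, and hence $a_4<1/2$. Therefore $g_3\le\max\{2+4a_4,\ 3b+3a_4\}<4$, so \eqref{C3} is strictly reversed.
\end{proof}

\end{document}
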